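# MULTIDIMENSIONAL SCALING WITH THE RELAXED UPDATE CAN ROTATE FOREVER

Claude

*Autonomous unpublished manuscript*

The relaxed update of De Leeuw and Heiser doubles the step of the majorization algorithm for multidimensional scaling. It is known that it can end in a cycle of length two, whose average is then a solution. In every dimension $p\ge3$ we construct error-free weighted data, with missing entries and one zero dissimilarity, and an open set of starts, for which even the averages do not converge. They approach the set of global minimizers while turning through an angle that grows like $\log k$.

## 1. Introduction

Convergence theorems for multidimensional scaling (MDS) often end with an alternative: either the configurations converge, or their accumulation points form a continuum. The second possibility is usually regarded as a weakness of the proof. We show that it really occurs, for the ordinary least squares loss and for an algorithm that has been used in practice.

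De Leeuw and Heiser [9, Section 4] study the update $X^+=\overline X+\alpha(X-\overline X)$, with $\overline X$ the Guttman transform of $X$. Their theory covers $-1<\alpha<1$. Their experiments favour the end point $\alpha=-1$, which they adopted in the program SMACOF1. We call this end point the *relaxed update*, and ask how much of the theory extends to it.

One obstacle is elementary. If $Z$ is a solution, the relaxed update alternates between $(1+t)Z$ and $(1-t)Z$ for $|t|<1$. This does little harm, because the average of two successive iterates is the Guttman transform, which equals $Z$. The natural extension of the theory would therefore say that the Guttman transforms converge.

Part of this is true. Their accumulation points are always stationary (Theorem 1). They converge if the observed dissimilarities are positive, the corresponding distances stay away from zero, and one accumulation point is nondegenerate (Theorem 2).

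Our main result is that the extension is false in general (Theorems 4 and 5). Five objects in three dimensions suffice. The data are exact distances, two of which are missing. Two of the objects coincide, and that pair has a sufficiently large weight. From an open set of starts the loss of the Guttman transforms tends to zero, but they accumulate at every point of a circle.

With a sixth object the accumulation points are not even congruent (Theorem 6). Under linear restrictions the zero dissimilarity is not needed (Theorem 7). The example also shows that convergence of the gradient method on semialgebraic functions with $L$-Lipschitz gradient fails at step-size $2/L$, even after averaging successive iterates (Theorem 8).

## 2. Related work

We first fix the notation. There are $n$ objects, with dissimilarities $\delta_{ij}\ge0$ and weights $w_{ij}\ge0$. The pairs $e=ij$ with $w_e>0$ are the *edges*, and we assume that they form a connected graph. A configuration $X$ consists of points $x_i$ in $R^p$, taken modulo translation. We write $X_e=x_i-x_j$, and we write $RX$ for the configuration with points $Rx_i$. Define

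$$\langle X,Y\rangle=\sum_e w_e\,X_e\cdot Y_e,\qquad \eta^2(X)=\langle X,X\rangle,\qquad \rho(X)=\sum_e w_e\delta_e|X_e|.$$

The loss is

$$\sigma(X)=\sum_e w_e(\delta_e-|X_e|)^2=\text{const}-2\rho(X)+\eta^2(X).$$

The basic algorithm, with $\alpha=0$, is due to Guttman [10], and its convergence theory to De Leeuw [5, 6]. De Leeuw [8] points out that this theory does not give convergence of the configurations, and he removes the rotational indeterminacy by rotating to principal components.

Convergence of the whole sequence can be obtained from the Łojasiewicz inequality, as in Absil, Mahony and Andrews [1] and Attouch, Bolte and Svaiter [2]. For MDS see Ram and Sabach [14]. In particular, [1] gives convergence for every $-1<\alpha<1$ if the distances with $w_e\delta_e>0$ stay away from zero. The argument needs a decrease of the loss proportional to the squared step, and this is lost at $\alpha=-1$.

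The closest work on the end point is De Leeuw [7], who discusses the oscillation between two multiples of a solution and modifications that remove it. Examples of descent and projection methods that fail to converge are given in [1], by Bauschke and Noll [3], and by Bolte and Pauwels [4]. They use functions or sets built for the purpose, which are neither analytic nor semialgebraic. In our examples the loss is analytic near all iterates and their limits, and the minimum is nondegenerate apart from rotation.

Several of our tools are borrowed. Oscillating gradient iterations are described through their centre and amplitude in work on the edge of stability, for instance by Litman [12] and by Regis and Chewi [15]. Identity (2) below is a conservation law of the kind that symmetry gives for any gradient method (Kunin et al. [11]). Configurations with prescribed edge directions are the parallel drawings of rigidity theory (Whiteley [16]).

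## 3. Algorithm model

Let $u_e(X)=X_e/|X_e|$, with $u_e(X)=0$ if $X_e=0$. The Guttman transform is defined by

$$\langle \overline X,S\rangle=\sum_e w_e\delta_e\,u_e(X)\cdot S_e\quad\text{for all }S. \tag{1}$$

Thus $\rho(S)\ge\langle\overline X,S\rangle$, with equality at $S=X$, and $\overline X$ is the gradient of $\rho$ wherever this exists. Following [9], we call $Z$ *desirable* if it is a subgradient of $\rho$ at $Z$. From now on

$$X^+=2\overline X-X,\qquad X^{k+1}=(X^k)^+,$$

and $\overline X^k$ is the Guttman transform of $X^k$. The sequence is *separated* if $\inf_k|X^k_e|>0$ for every edge with $\delta_e>0$.

The letters $\xi$ and $\zeta$ denote skew-symmetric $p\times p$ matrices. By (1) we have $\langle\xi X,\overline X\rangle=0$, and so $\langle \xi X,X^+\rangle=0$. Applying this to two successive steps gives

$$\langle \xi X^+,\,X^{++}-X\rangle=0\quad\text{for all }\xi. \tag{2}$$

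**Theorem 1.** *The sequence $X^k$ is bounded, $\sigma(X^k)$ does not increase, and every accumulation point of $\overline X^k$ is desirable. If the sequence is separated, then $\Delta_k=\max_{\delta_e>0}|u_e(X^{k+1})-u_e(X^k)|$ is square summable, and $\overline X^{k+1}-\overline X^k=O(\Delta_k)$.*

**Proof.** Let $\gamma=\rho(X^+)-\langle\overline X,X^+\rangle\ge0$. Since $X$ and $X^+$ are equally far from $\overline X$, we have $\sigma(X)-\sigma(X^+)=2\gamma$. Hence the values of $\gamma$ along the sequence are summable. The sequence is bounded because the level sets of $\sigma$ are bounded.

By convexity,

$$\rho(\overline X)\le\tfrac12\big(\rho(X)+\rho(X^+)\big)=\eta^2(\overline X)+\tfrac12\gamma.$$

An accumulation point $Z$ of $\overline X^k$ therefore satisfies $\rho(S)\ge\langle Z,S\rangle$ for all $S$, with equality at $S=Z$. Thus it is desirable.

In the separated case $2\gamma=\sum w_e\delta_e|X_e^+|\,|u_e(X^+)-u_e(X)|^2$. This and (1) give the last statement. ∎

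Call a desirable $Z$ *regular* if its points affinely span $R^p$, if $Z_e\neq0$ on the edges with $\delta_e>0$, and if the Hessian of $\sigma$ at $Z$ has no null vectors other than the $\xi Z$.

**Theorem 2.** *Suppose that $\delta_e>0$ on all edges, that the sequence is separated, and that $\overline X^k$ has a regular accumulation point $Z$. Then $X^{2k}$, $X^{2k+1}$ and $\overline X^k$ all converge.*

**Proof.** Near the set of rotations of $Z$, regularity bounds the distance to this set by a multiple of the gradient of $\sigma$. Since $\overline X^k$ is the midpoint of $X^k$ and $X^{k+1}$, its edge directions are within $\Delta_k$ of those of $X^k$ for large $k$. By (1), the gradient of $\sigma$ at $\overline X^k$ is thus $O(\Delta_k)$. The steps of $\overline X^k$ are also $O(\Delta_k)$, so this sequence eventually stays near the set. We obtain $\overline X^k=R_kZ+O(\Delta_k)$, with rotations $R_k$ whose differences are square summable.

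Let $\mathcal P$ be the space of configurations whose edges are all parallel to those of $Z$. Write $R_k^{-1}X^k=P_k+D_k$, with $P_k\in\mathcal P$ and $D_k\perp\mathcal P$. Then $D_k=O(\Delta_k)$.

Let $k$ be large and even, put $R_k^{-1}R_{k+2}=\exp\xi_k$, and write $\equiv$ for equality up to a summable sequence. The sequences $\xi_k$, $D_k$ and $P_{k+2}-P_k$ are square summable, so

$$R_k^{-1}(X^{k+2}-X^k)\equiv P_{k+2}-P_k+D_{k+2}-D_k+\xi_kP_k .$$

The left side equals $2R_k^{-1}(\overline X^{k+1}-\overline X^k)$. By (1), its inner product with a fixed $P\in\mathcal P$ is a combination of differences of cosines of angles that are $O(\Delta_k)$, and is therefore summable. Moreover $\langle P,\xi_kP_k\rangle=0$, edge by edge. It follows that $P_{k+2}\equiv P_k$. Now (2) gives

$$\langle\zeta(2Z-P_k),\ \xi_kP_k+D_{k+2}-D_k\rangle\equiv0\quad\text{for each }\zeta.$$

The bilinear form

$$\langle\zeta(2Z-P_k),\xi P_k\rangle=\sum_e w_e\big(|X^k_e|\,|X^{k+1}_e|+o(1)\big)\,\zeta u_e(Z)\cdot\xi u_e(Z) \tag{3}$$

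is uniformly positive definite. Hence $\xi_k\equiv-\Lambda_k(D_{k+2}-D_k)$, with linear maps $\Lambda_k$ that depend smoothly on $P_k$. With $C_k=\Lambda_kD_k$ this becomes $\xi_k\equiv C_k-C_{k+2}$.

Thus $R_k\exp C_k$ has summable increments along even $k$. Since $C_k\to0$, both $R_k$ and $X^k$ converge along even $k$. The other statements follow from $\overline X^{k+1}-\overline X^k\to0$. ∎

The form (3) plays the part of a moment of inertia. An edge with $\delta_e=0$ can reverse its direction in every step, and then its contribution is negative. We shall arrange that the total vanishes in the limit, for one rotation, from an open set of starts.

## 4. Slow sequences

We need a criterion for convergence at the rate $1/k$. Let $F$ be a smooth map near $(y^\circ,0)$ in $R^d\times R^l$, of the form

$$y^+=y+O(|x|^2),\qquad x^+=A(y)x+O(|x|^2). \tag{4}$$

Suppose that $A(y^\circ)$ has a simple eigenvalue $1$, and that its other eigenvalues are inside the unit circle. Let $\lambda(y)$ be the continuation of this eigenvalue. Let $v(y)$ and $\tilde v(y)$ be smooth right and left eigenvectors, with $\tilde v\cdot v=1$. Along a $C^2$ curve $(y^\circ,x(\phi))$ with $x(0)=0$ and $x'(0)=v(y^\circ)$, define $b$ and $c$ by

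$$\tilde v(y^\circ)\cdot(x^+-x)=-b\phi^2+o(\phi^2),\qquad \lambda(y^+)-1=-c\phi^2+o(\phi^2). \tag{5}$$

These numbers do not depend on the curve, because $\tilde v(y^\circ)$ annihilates the range of $A(y^\circ)-I$.

**Theorem 3.** *Suppose $b>0$ and $b^2>4c>0$. Then every neighbourhood of $(y^\circ,0)$ contains a non-empty open set of starts whose orbits stay in that neighbourhood and satisfy*

$$y_k=y_\infty+O(\phi_k),\qquad x_k=\phi_kv(y_\infty)+O(\phi_k^2),\qquad \sum_{j\ge k}\phi_j^2=O(\phi_k).$$

*Here $\phi_k>0$, and $k\phi_k$ has a positive finite limit. The constants in the $O$-terms do not depend on the start.*

**Proof.** Put $\phi=\tilde v(y)\cdot x$, $z=x-\phi v(y)$, and $r=(\lambda(y)-1)/\phi$. The matrix $A-\lambda v\tilde v'$ has spectral radius less than one at $y^\circ$. In a suitable norm we therefore have, near $(y^\circ,0)$ and for $|z|\le\phi$,

$$|z^+|\le\beta|z|+C_1\phi^2,\qquad\beta<1.$$

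Let $C_2=2C_1/(1-\beta)$. The polynomial $r^2-br+c$ is negative at $b/2$ and positive at some $r_1$ with $b/2<r_1<b$. Consider points with $y$ near $y^\circ$, with $\phi>0$ small, and with

$$|z|\le C_2\phi^2,\qquad b/2\le r\le r_1. \tag{6}$$

At these points Taylor's formula gives

$$\phi^+=\phi+(r-b(y))\phi^2+O(\phi^3),\qquad \lambda(y^+)=\lambda(y)-c(y)\phi^2+O(\phi^3),$$

where $b(y)$ and $c(y)$ are continuous and equal $b$ and $c$ at $y^\circ$. Consequently

$$r^+=r-\phi\,\big(r^2-b(y)r+c(y)\big)+O(\phi^2). \tag{7}$$

Since $r_1<b$, there are positive constants with $\phi-C_3\phi^2\le\phi^+\le\phi-C_4\phi^2$. The first condition in (6) is preserved, because $|z^+|\le\frac12(1+\beta)C_2\phi^2$. The second is preserved because the steps in (7) are small and point inward near both ends of the interval.

Summing $\phi^2\le(\phi-\phi^+)/C_4$ shows that the total displacement of $y$ after step $k$ is $O(\phi_k)$. By induction, an orbit that starts in (6) close enough to $(y^\circ,0)$ stays in (6) and in the given neighbourhood. This also proves the three estimates.

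The increments of $1/\phi_k$ lie between positive constants, so $\phi_k\to0$ and $\sum\phi_k=\infty$. The polynomial $r^2-b(y_\infty)r+c(y_\infty)$ has exactly one zero $r_\infty$ in $[b/2,r_1]$, and there it changes from negative to positive. Thus (7) gives $r_k\to r_\infty$, and

$$1/\phi_{k+1}-1/\phi_k\to b(y_\infty)-r_\infty>0.$$

Finally $c\ne0$ implies $\nabla\lambda(y^\circ)\neq0$. Hence (6) has interior points arbitrarily close to $(y^\circ,0)$. ∎

## 5. Unrestricted scaling

Let $p\ge3$, and number the objects $0,1,\dots,p+1$. Let $z_1,\dots,z_{p+1}$ be the vertices of a simplex in $R^p$, let $z_0=z_1$, and let $\delta_{ij}=|z_i-z_j|$. The edges of the simplex and the pair $02$ have fixed positive weights. The pair $01$ has weight $W$, and all other pairs are missing.

Then $\sigma(Z)=0$, and $Z$ is regular because a simplex is infinitesimally rigid. We write $u_e=u_e(Z)$ for $e\ne01$, and $u$ for the direction of $z_2-z_1$.

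Two matrices govern the iteration, and neither depends on $W$. The first comes from the Hessian of $\rho$ at $Z$,

$$h(S,T)=\sum_{e\neq01}w_e\big(S_e\cdot T_e-(S_e\cdot u_e)(T_e\cdot u_e)\big).$$

Let $\mathcal K$ be the space of configurations with $x_0=x_1$, and let $K$ be the self-adjoint operator representing $h$ on $\mathcal K$. Clearly $0\le K\le I$. The edge directions of a simplex determine it up to scale, so the null space of $K$ is spanned by $Z$. By infinitesimal rigidity, the eigenvectors with eigenvalue one are the $\xi Z$. On the orthogonal complement $\mathcal E$ of these two spaces in $\mathcal K$, the eigenvalues lie strictly between zero and one.

For $a\in R^p$ let $T(a)$ minimize $h(T,T)$ subject to $T_{01}=a$ and $\langle T,Z\rangle=0$. The minimizer is unique and linear in $a$, and

$$h(T(a),S)=Ha\cdot S_{01}\quad\text{for all }S,$$

with $H$ symmetric and positive semidefinite. The null space of $H$ is spanned by $u$. Indeed, $h(T,T)=0$ makes $T_{02}$ and $T_{12}$ parallel to $u$, while moving only point $0$ along $u$ gives $h(T,T)=0$.

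For the second matrix, define the skew matrix $\Theta(q,a)$, bilinear in $q,a\in R^p$, and then $N(a)$, by

$$\langle\Theta(q,a)Z,\xi Z\rangle=q\cdot\xi a\quad\text{for all }\xi,\qquad N(a)q=\Theta(q,a)a.$$

Then $q_1\cdot N(a)q_2=\langle\Theta(q_1,a)Z,\Theta(q_2,a)Z\rangle$. So $N(a)$ is symmetric, positive semidefinite and quadratic in $a$, with $N(a)a=0$. Also $N(u)\ne0$.

Suppose that the largest eigenvalue of $N(u)$ is simple. Write it as $s^{-2}$ with $s>0$, and let $g$ be a unit eigenvector. With $H$ inverted on $u^\perp$, put

$$v_0=H^{-1}g,\qquad \xi_*=s^2\Theta(g,u),\qquad \nu=\frac{g\cdot\xi_*v_0}{g\cdot v_0}.$$

Replacing $g$ by $-g$ changes the sign of $\nu$.

**Theorem 4.** *Suppose that the largest eigenvalue of $N(u)$ is simple and that $\nu^2>2$. Then for every sufficiently large $W$ there is a non-empty open set of starts for which the sequence is separated and*

$$\overline X^k=R\exp(\theta_k\omega)Z+O(1/k).$$

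*Here the rotation $R$, the skew matrix $\omega\neq0$ and the numbers $\theta_k$ depend on the start, with $\theta_k/\log k\to1$ and $\theta_{k+1}-\theta_k\to0$. In particular $\sigma(\overline X^k)=O(k^{-2})$, and every point of the curve $R\exp(\theta\omega)Z$ is an accumulation point of $\overline X^k$.*

**Proof.** Choose the sign of $g$ so that $\nu<0$.

*(i) Coordinates.* The orthogonal complement of $\mathcal K$ consists of the configurations $\Psi(m)$, $m\in R^p$, with points $\psi_im$. Here the $\psi_i$ are numbers with $\psi_0-\psi_1=1$. They do not depend on $W$, because inner products with elements of $\mathcal K$ do not. We have $\eta^2(\Psi(m))=(W+W_0)|m|^2$ with $W_0$ fixed.

Put $\varepsilon=(W+W_0)^{-1/2}$, and write $X=Q+\varepsilon\Psi(m)$ with $Q\in\mathcal K$. Then $\eta^2(X)=\eta^2(Q)+|m|^2$. Let $\rho_1$ and $\rho_2$ be the partial gradients of $\rho(Q+\Psi(m))$ with respect to $Q$ and $m$. They do not depend on $W$, since $\delta_{01}=0$. The relaxed update becomes

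$$Q^+=2\rho_1(Q,\varepsilon m)-Q,\qquad m^+=2\varepsilon\rho_2(Q,\varepsilon m)-m.$$

For $Q$ near a rotation of $Z$ and $m$ bounded, this is smooth in $(Q,m,\varepsilon)$ for $\varepsilon$ near zero. It commutes with rotations.

Write $T(a)=\Phi a+\Psi(a)$ with $\Phi a\in\mathcal K$. We use the coordinates

$$X=R\big((1+t)Z+E+\varepsilon T(a)\big),$$

with $R$ a rotation, $t$ and $E\in\mathcal E$ small, and $a$ near $su$. Equivalently, $Q=R((1+t)Z+E+\varepsilon\Phi a)$ and $m=Ra$. These are smooth coordinates also at $\varepsilon=0$. Two steps of the algorithm take the form

$$(t,E,a)\mapsto F(t,E,a),\qquad R\mapsto R\,G(t,E,a),$$

where $F$ and $G$ also depend smoothly on $\varepsilon$.

*(ii) The slow motion.* Take $R=I$, and suppose that $X=(1+t)Z+\varepsilon T(a)+O(\varepsilon^2)$ in a norm independent of $W$. The derivative of $\rho$ at $X$ in the direction $S$ is

$$\langle Z,S\rangle+\varepsilon(1+t)^{-1}Ha\cdot S_{01}+O(\varepsilon^2).$$

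Hence $Q^+=2Z-Q+O(\varepsilon^2)$ and $m^+=-m+2\varepsilon^2(1+t)^{-1}Ha+O(\varepsilon^3)$. So $X^+$ has the same form as $X$, with $(-t,-a)$ in place of $(t,a)$. A second step gives

$$Q^{++}=Q+O(\varepsilon^2),\qquad m^{++}=m-4\varepsilon^2(1-t^2)^{-1}Ha+O(\varepsilon^3). \tag{8}$$

In particular $F-\mathrm{id}$ and $G-I$ are $O(\varepsilon^2)$ whenever $E=O(\varepsilon^2)$.

Now treat $\varepsilon$ as a variable that the map leaves fixed. At $(t,E,a,\varepsilon)=(0,0,su,0)$ the Jacobian is the identity on the variables $(t,a,\varepsilon)$. On $\mathcal E$ it is $(2K-I)^2$, with spectral radius less than one.

We use the centre manifold theorem for maps [13, Theorem 2.1]. It applies at a fixed point of a smooth map whose Jacobian has spectral radius one. For any finite order of differentiability, it gives a locally invariant manifold of that order, tangent to the generalized eigenspace of the eigenvalues on the unit circle. This manifold attracts all orbits that remain near the fixed point, and thus contains all nearby fixed points.

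In our case we get a $C^6$ graph $E=J(t,a,\varepsilon)$. The points with $E=0$ and $\varepsilon=0$ are fixed, so $J=\varepsilon J_1(t,a)+O(\varepsilon^2)$. By (8), the terms of order $\varepsilon$ in the invariance equation give $J_1=(\partial F_E/\partial E)J_1$, where $F_E$ is the $E$-part of $F$. This derivative is close to $(2K-I)^2$, so $J_1=0$. On the manifold we therefore have

$$F=\mathrm{id}+4\varepsilon^2f_\varepsilon(t,a),$$

where $f_\varepsilon$ and $(G-I)/\varepsilon^2$ are $C^4$ in $(t,a,\varepsilon)$.

We compute $f_0$ at $t=0$. Write $G=I+4\varepsilon^2\zeta+O(\varepsilon^3)$, and let $(t',E',a')$ be the image under $F$. Then

$$Q^{++}-Q=4\varepsilon^2\zeta Z+t'Z+(E'-E)+O(\varepsilon^3).$$

The three terms on the right are mutually orthogonal and $O(\varepsilon^2)$. By (1),

$$\langle Z,\overline X\rangle=\sum_{e\ne01} w_e\delta_e^2\big(1-\tfrac12|u_e(X)-u_e|^2\big)=\eta^2(Z)-\tfrac12\varepsilon^2\,a\cdot Ha+O(\varepsilon^3).$$

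The same expansion holds with $X^+$ in place of $X$. Thus $\langle Z,X^{++}-X\rangle=O(\varepsilon^3)$, and $t'=O(\varepsilon^3)$.

Next substitute $Q^+=Z+O(\varepsilon)$, $m^+=-a+O(\varepsilon^2)$ and (8) into (2). The terms of order $\varepsilon^2$ give $\langle\xi Z,\zeta Z\rangle+Ha\cdot\xi a=0$ for all $\xi$. Since $a'=G^{-1}m^{++}$, we conclude that

$$\zeta=-\Theta(Ha,a),\qquad f_0(0,a)=\big(0,\ (N(a)-I)Ha\big). \tag{9}$$

*(iii) The form (4).* Let $\chi$ be the component of $a$ orthogonal to $u$. Put $x=(E,\chi)$ and $y=(t,y_2)$, where

$$y_2=\langle\varepsilon T(u),R^{-1}X\rangle=u\cdot a+\varepsilon\langle\Phi u,E\rangle+\varepsilon^2\langle\Phi u,\Phi a\rangle.$$

For small $\varepsilon$ these can replace $(t,E,a)$ as coordinates. We claim that (4) holds for each fixed small $\varepsilon>0$.

Let $\mathcal P$ be the span of $Z$ and $T(u)$. Every $P\in\mathcal P$ has $P_e$ parallel to $u_e$ for $e\ne01$, and $P_{01}$ parallel to $u$. Take $R=I$. If $x=0$, then $X\in\mathcal P$, and both $X$ and $2Z-X$ have Guttman transform $Z$. These points are therefore fixed by $F$, with $G=I$. This gives the second half of (4).

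In general $X=P_0+O(|x|)$ with $P_0\in\mathcal P$, and the directions $u_e(X)$ and $u_e(X^+)$ are within $O(|x|)$ of $u_e$ for $e\ne01$. As in Theorem 2, formula (1) gives $\langle P,X^{++}-X\rangle=O(|x|^2)$ for $P\in\mathcal P$. Also $G=I+\xi+O(|x|^2)$ with $\xi=O(|x|)$, and $\langle P,\xi P_0\rangle=0$ edge by edge. Hence

$$\langle P,G^{-1}X^{++}\rangle=\langle P,X\rangle+O(|x|^2).$$

The choices $P=Z$ and $P=\varepsilon T(u)$ give the first half of (4).

*(iv) The coefficients.* On the centre manifold we use the coordinates $(y,\chi)$. They reduce to $(t,u\cdot a,\chi)$ at $\varepsilon=0$, so we still have $F=\mathrm{id}+4\varepsilon^2f_\varepsilon$ with the same $f_0$. Let $A_\varepsilon(y)$ be the derivative with respect to $\chi$, at $\chi=0$, of the $\chi$-part of $f_\varepsilon$. By (9),

$$A_0(0,y_2)=(y_2^2N(u)-I)H\quad\text{on }u^\perp.$$

At $y_2=s$ this is similar to $H^{1/2}(s^2N(u)-I)H^{1/2}$. It has a simple eigenvalue zero, with right eigenvector $v_0$ and left eigenvector $g/(g\cdot v_0)$, and its other eigenvalues are negative. The derivative of the zero eigenvalue with respect to $y_2$ is $2/(s\,g\cdot v_0)\ne0$.

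By the implicit function theorem there are points $y^\circ(\varepsilon)\to(0,s)$ at which $A_\varepsilon$ has a simple eigenvalue zero. For small $\varepsilon>0$, the other eigenvalues of $I+4\varepsilon^2A_\varepsilon(y^\circ)$ are inside the unit circle. The remaining eigenvalues of $A(y^\circ)$, transverse to the manifold, are close to those of $(2K-I)^2$ on $\mathcal E$. So the spectral assumption of Section 4 holds.

We may evaluate (5) on a curve inside the manifold. There $x^+-x$ is tangent to the manifold up to $o(\phi^2)$, and $\tilde v$ restricts to the left null vector of $A_\varepsilon$. We normalize $v(y^\circ)$ so that its $\chi$-part tends to $v_0$. Since $f_\varepsilon\to f_0$ in $C^2$,

$$b=4\varepsilon^2(b_0+o(1)),\qquad c=(4\varepsilon^2)^2(c_0+o(1)),$$

where $b_0$ and $c_0$ are computed from (9) along $a=su+\phi v_0$.

On this line $Ha=\phi g$, so the $a$-part of $f_0$ is $\phi(N(a)g-g)$. The $t$-part is zero. Since $\Theta(g,a)=\xi_*/s+\phi\,\Theta(g,v_0)$, we have

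$$g\cdot N(a)g=1+(2\phi/s)\,g\cdot\xi_*v_0+O(\phi^2).$$

This gives $b_0=-2\nu/s>0$. From $a\cdot N(a)g=0$ and $N(su)g=g$ we get

$$u\cdot N(a)g=-(\phi/s)\,g\cdot v_0+O(\phi^2).$$

Multiplying by the derivative of the eigenvalue gives $c_0=2/s^2$. Thus

$$b_0^2-4c_0=4(\nu^2-2)/s^2>0.$$

For every small $\varepsilon>0$, Theorem 3 therefore applies to the full map $F$, in all the variables $(y,x)$.

*(v) The rotation.* Fix such an $\varepsilon$. Take $(y_0,x_0)$ in the open set of Theorem 3, and any rotation $R_0$. These starts form an open set of configurations. If the neighbourhood is small, all iterates satisfy $|X_e^k|>\delta_e/2$ for $e\ne01$.

Let $\omega(y)$ be the derivative of $G$ at $(y,0)$ in the direction $v(y)$. It is skew and continuous in $y$. By (9), $\omega(y^\circ)=-4\varepsilon^2(\xi_*/s+o(1))$ as $\varepsilon\to0$. So we may assume that $\omega_\infty=\omega(y_\infty)\neq0$.

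By Theorem 3, the rotation coordinate $R_k$ of $X^{2k}$ satisfies

$$R_{k+1}=R_k\big(\exp(\phi_k\omega_\infty)+O(\phi_k^2)\big).$$

Put $\tau_k=\sum_{j<k}\phi_j$. The increments of $R_k\exp(-\tau_k\omega_\infty)$ are $O(\phi_k^2)$, so there is a rotation $R$ with

$$R_k=R\exp(\tau_k\omega_\infty)+O(\phi_k). \tag{10}$$

Both $\overline X^{2k}$ and $\overline X^{2k+1}$ equal $R_kZ+O(\phi_k)$. With $\kappa=\lim k\phi_k$, the theorem follows on putting $\omega=\kappa\omega_\infty$ and $\theta_{2k}=\theta_{2k+1}=\tau_k/\kappa$. ∎

## 6. Examples

It remains to show that the hypotheses can be met.

**Theorem 5.** *The hypotheses of Theorem 4 hold in $R^3$ for*

$$z_0=z_1=(0,0,0),\quad z_2=(0,0,300),\quad z_3=(1,0,0),\quad z_4=(-1,1,0),$$

*with unit weights on all edges other than $01$. For each $p>3$ they hold for a suitable simplex with suitable weights.*

**Proof.** Let $\ell=300$. We start with $N(u)$. If $\xi$ is the cross product with a vector $o$, then $\eta^2(\xi Z)=\sum_e|o\times Z_e|^2=o\cdot\mathcal I o$, where

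$$\mathcal I=\begin{pmatrix}4\ell^2+3&4&0\\4&4\ell^2+8&\ell\\0&\ell&11\end{pmatrix}.$$

The matrix $\Theta(q,u)$ corresponds to the vector $\mathcal I^{-1}(u\times q)$. The upper left $2\times2$ block of $\mathcal I^{-1}$ is the inverse of

$$\begin{pmatrix}4\ell^2+3&4\\4&4\ell^2+8-\ell^2/11\end{pmatrix}.$$

Therefore $s^2$ is the smaller eigenvalue of this matrix, which is simple, and $g^\perp=u\times g$ is its eigenvector. The angle between $g^\perp$ and the second axis is at most $4/(\ell^2/11-5)<0.0005$. The vector corresponding to $\xi_*$ is $g^\perp-(\ell g^\perp_2/11)u$, and so

$$|\nu|=\frac{\ell\,|g^\perp_2|}{11}\cdot\frac{|g^\perp\cdot H^{-1}g|}{g\cdot H^{-1}g}. \tag{11}$$

Next we compute $H$ on the horizontal plane $u^\perp$. Translations and multiples of $Z$ change neither $h(T,T)$ nor $T_{01}$. We may thus suppose that point $2$ of $T$ is zero and that point $1$ is a horizontal vector $d$. The edges $02$ and $12$ contribute $|d+a|^2+|d|^2$. Let $d\cdot Cd$ be the least contribution of the other five edges. Minimizing over $d$ gives

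$$H^{-1}=I+(I+C)^{-1}.$$

For $j=3,4$ let point $j$ of $T$ have horizontal part $q_j$ and height $t_j$. The horizontal unit normals of the edges $13$, $14$ and $34$ are $n_3=(0,1)$, $n_4=(1,1)/\sqrt2$ and $n_0=(1,2)/\sqrt5$. With $r_j=|z_j|$, the five edges contribute

$$\sum_{j=3,4}\Big[((q_j-d)\cdot n_j)^2+t_j^2+(q_j\cdot n_j)^2+\frac{(\ell\,q_j\cdot z_j/r_j+r_jt_j)^2}{\ell^2+r_j^2}\Big]+((q_3-q_4)\cdot n_0)^2+(t_3-t_4)^2 .$$

For an upper bound put $t_3=t_4=0$. For a lower bound omit the last term and minimize over the $t_j$. This replaces the two terms containing $t_j$ by $\ell^2(q_j\cdot z_j/r_j)^2/(\ell^2+2r_j^2)$. Hence $(1-4/\ell^2)C_0\le C\le C_0$, where

$$d\cdot C_0d=\min_{q_3,q_4}\ \sum_{j=3,4}\big[((q_j-d)\cdot n_j)^2+|q_j|^2\big]+((q_3-q_4)\cdot n_0)^2 .$$

Each bracket has quadratic part $I+n_jn_j'$, and its minimum $\frac12(d\cdot n_j)^2$ is attained at $q_j=\frac12(d\cdot n_j)n_j$. Completing the square gives

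$$d\cdot C_0d=\frac{d_2^2}{2}+\frac{(d_1+d_2)^2}{4}+\frac{(d_2-3d_1)^2/80}{1+3/5+11/20}.$$

Thus

$$C_0=\frac1{86}\begin{pmatrix}26&20\\20&65\end{pmatrix},\qquad I+(I+C_0)^{-1}=\frac1{192}\begin{pmatrix}343&-20\\-20&304\end{pmatrix}.$$

The last matrix differs from $H^{-1}$ by less than $0.0001$ in norm. Its own norm is less than two, so turning the axes through at most $0.0005$ changes its entries by less than $0.002$. Now (11) gives

$$|\nu|>27\cdot\frac{0.102}{1.79}>\frac32>\sqrt2.$$

For $p>3$ place this tetrahedron in the first three coordinates. Add one vertex on each of the other coordinate axes, at distance $BD$ from the origin, and give the new edges of the simplex weight $D^{-2}$. Let $D\to\infty$ with $B$ fixed.

The coefficients of the new edges in $h$ tend to zero. So $H$ tends to the direct sum of the three-dimensional $H$ and a positive multiple of the identity. The matrix $M=\sum w_eZ_eZ_e'$ tends to the direct sum of the three-dimensional $M$ and a matrix that is at least $4B^2I$. Since $\eta^2(\xi Z)=\operatorname{tr}\xi M\xi'$, the limit of $N(u)$ is the direct sum of the three-dimensional $N(u)$ and a block of size $O(B^{-2})$.

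For large $B$, the largest eigenvalue of this limit is therefore simple, and the limits of $g$, $v_0$, $\xi_*$ and $\nu$ are those found above. By continuity the hypotheses hold for large $D$. ∎

These examples satisfy every assumption of Theorem 2, except that one dissimilarity is zero. Rescaling the final Guttman transform, or finishing with a fixed number of ordinary steps, does not restore convergence, because these operations are continuous at the rotations of $Z$ and fix them. Algorithms that make such a correction in every iteration are different algorithms, and our result does not apply to them.

## 7. Missing data

So far the accumulation points differ only by rotation, and rotating to principal components as in [8] would hide the motion. One more object makes the distances themselves diverge.

**Theorem 6.** *There are data for six objects in $R^3$, with missing entries and one zero dissimilarity, and a non-empty open set of starts, for which the accumulation points of $\overline X^k$ form a closed curve of pairwise non-congruent configurations with zero loss. With more objects and more zero dissimilarities, all weights can be taken to be $0$ or $1$.*

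**Proof.** Take the three-dimensional example of Theorem 5, with $W$ large. Add an object $5$ whose only edge is $51$, with weight and dissimilarity one. The vector $X_{51}$ enters both $\eta^2$ and $\rho$ separately. The old points therefore move as before, and $X_{51}^+=2u_{51}(X)-X_{51}$. If $0<|X_{51}^0|<2$, the direction $q$ of this edge never changes, and $\overline X^k_{51}=q$.

The accumulation points are thus congruent to $Z$ together with the extra point $\exp(-\theta\omega)R^{-1}q$. If $R^{-1}q$ is not on the axis of $\omega$, this point runs through a circle. Its distances to the four vertices of the tetrahedron determine it, so the configurations are pairwise non-congruent.

By (10), $R$ is close to $R_0$ when the neighbourhood in Theorem 3 is small, and the axis of $\omega$ is then close to that of $\omega(y^\circ)$. Hence the condition on $q$ holds on an open set of starts.

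For the last statement take $W$ to be an integer. Replace the edge $01$ by $2W$ new objects $j$, each joined to $0$ and to $1$ with weight one and dissimilarity zero. Put $m_j=x_j-\frac12(x_0+x_1)$. The new edges contribute $W|X_{01}|^2+2\sum|m_j|^2$ to $\eta^2$ and nothing to $\rho$. So the $m_j$ merely change sign, they vanish in the Guttman transforms, and the other points move as before. ∎

## 8. Linear restrictions

If the configuration is restricted to a linear subspace $\Omega$, the relaxed update is $X^+=2P_\Omega\overline X-X$, with $P_\Omega$ the metric projection of [9]. In this setting positive dissimilarities no longer prevent the rotation.

**Theorem 7.** *There are data in $R^3$, with missing entries and with $\delta_e>0$ on all edges, a linear subspace $\Omega$, and a non-empty relatively open set of starts in $\Omega$, with the following properties. The sequence is separated, $\sigma(P_\Omega\overline X^k)\to0$, and $P_\Omega\overline X^k$ has a closed curve of accumulation points.*

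**Proof.** Remove the edge $01$ from the three-dimensional example of Theorem 5. Add six objects, restricted to the positions

$$x_1+\big(l_i\pm(X_{01})_i,\ 0,\ 0\big),\qquad i=1,2,3,$$

with $l_1,l_2,l_3$ free. This defines $\Omega$. Join each new object to object $1$ with weight $W/2$ and dissimilarity $D$.

As long as all $l_i>|X_{01}|$, the new edges contribute $W|X_{01}|^2+W\sum l_i^2$ to $\eta^2$, and $WD\sum l_i$ to $\rho$. Since $P_\Omega\overline X$ is the gradient of $\rho$ within $\Omega$, the five old points move exactly as in Theorem 4. Also $l_i^+=2D-l_i$, and $l_i=D$ in $P_\Omega\overline X$.

The vector $X_{01}$ is uniformly bounded on the orbits constructed in Theorem 4. It therefore suffices to take $D$ large and to start the $l_i$ near $D$. ∎

## 9. Gradient methods

Consider a semialgebraic function with an $L$-Lipschitz gradient. Bounded sequences of the gradient method converge for every constant step-size less than $2/L$ [2]. At step-size $2/L$ a quadratic already gives cycles of length two. Our example shows that the failure can be much worse.

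**Theorem 8.** *There is a semialgebraic function on $R^{12}$, with bounded level sets and an $L$-Lipschitz gradient, and a non-empty open set of starts, for which the gradient method with step-size $2/L$ behaves as follows. Neither the even nor the odd iterates converge, and the averages of successive iterates accumulate at every point of a circle.*

**Proof.** Use the three-dimensional example of Theorem 5, with norm $\eta$. In $\rho$ replace $|X_e|$ by $|X_e|^2/\delta_e+\delta_e/4$ whenever $|X_e|<\delta_e/2$. The new function $\tilde\rho$ is convex, semialgebraic and continuously differentiable, and its piecewise Hessian lies between $0$ and $2I$.

Hence $\eta^2-2\tilde\rho$ has bounded level sets and a $2$-Lipschitz gradient. Its gradient step of size one is $X\mapsto2\nabla\tilde\rho(X)-X$. On the orbits of Theorem 4 we have $|X_e|>\delta_e/2$ for $e\ne01$, so there this step is the relaxed update. The averages are the $\overline X^k$. If the even or the odd iterates converged, so would their Guttman transforms, which contradicts Theorem 4. ∎

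Some questions remain open. We give no numerical threshold for $W$, and we do not claim that the usual initial configurations lie in our open set. We also do not know whether the Guttman transforms of the unrestricted relaxed update can fail to converge in two dimensions, or with positive dissimilarities when the other assumptions of Theorem 2 are dropped.
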